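\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp Jackson Inequalities of Every Order for Neural Network Operators with Fractional and Mixed Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Santos and Sales stated a second-order Jackson inequality for neural network operators with a logistic activation of fractional exponent $\alpha\in(0,1]$. That inequality fails for every fixed kernel. We allow the kernel to depend on the resolution $n$ and to mix $m$ slopes, and we determine exactly which Jackson inequalities then hold. Let $\beta_m$ be the $m$-th number among $\alpha,3\alpha,5\alpha,\dots$ that is not an odd integer, with $\beta_m=\infty$ for $\alpha=1$. The inequality of order $r$ is attainable if and only if $r\le1+\beta_m$, and then the error can be made equivalent to $\omega_r(f,1/n)$. For $\alpha<1$, every sufficiently smooth nonconstant function has best approximation of exact order $n^{-1-\beta_m}$, even when all slopes and coefficients are optimized. On a compact interval we also construct one sequence of linear sampling operators, with at most $n$ neurons, that satisfies the Jackson inequalities of all orders at once, up to a remainder smaller than every power of $1/n$. On $C^2$, the sum of its absolute output weights is bounded independently of $n$.
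\end{abstract}

\tableofcontents

\section{Introduction}

Neural network operators recover a function from its samples through a density built from a sigmoid. For logistic and related activations, the classical estimates involve the first modulus of continuity \cite{Anastassiou,ChenCao,CS}. Higher rates have been obtained with specially designed activations and additional layers \cite{QY}. Santos and Sales \cite{SS} introduced a fractional exponent $\alpha$ in the logistic function. Their main result, \cite[Theorem 3.1]{SS}, is the inequality
\begin{equation}\label{source}
\|S_nf-f\|\le C\,\omega_2(f,1/n),\qquad f\in C^2.
\end{equation}
It does not hold as stated. The printed activation is even, so its density is odd and $S_n1=0$. Correcting the sign does not suffice, as Proposition~\ref{fixed} shows.

For general shallow networks with smooth activations, optimal rates are due to Mhaskar \cite{Mhaskar}, and Goebbels \cite{Goebbels} studied bounds in terms of $\omega_r$. Recently Li, Mao and Xu \cite{LMX} obtained optimal $L^2$-Sobolev rates for analytic activations with prescribed inner parameters. Fu and Wang \cite{FW} and Bi and Deng \cite{BD} obtained such rates in dimension $d\ge2$, with coefficient bounds that grow polynomially in the resolution. These three papers use smooth activations, whereas the fractional activation has infinite slope at its centre. General $L^2$ criteria for the approximation order of shift-invariant spaces with varying generators are also known (see \cite{HR}). They test a given sequence of generators and do not identify the best order over all choices of slopes.

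We replace \eqref{source} by three results. Theorem~\ref{main} gives a two-sided Jackson inequality of every order, for all bounded continuous functions, with the least possible number of slopes. Theorem~\ref{rate} gives the exact rate for any number of slopes. Its lower bound is uniform over slopes that may vanish, diverge or coalesce, and this is the main new step. Theorem~\ref{stable} reaches all orders simultaneously on $[-a,a]$, using only the samples in that interval and output weights whose absolute sum stays bounded for smooth functions. To our knowledge these statements are new.

Several of the tools are borrowed. Flattening a kernel to suppress aliasing is a known device \cite{dBR,MS}, and it is combined with deconvolution in \cite{FW,BD}. The order $1+\alpha$ that we find for one slope is that of fractional splines \cite{UB}. Our mixing rule is Richardson extrapolation, applied to the slope. The two-sided estimate is a strong converse inequality in the sense of \cite{DI}, and its band-limited part is a standard multiplier argument. Divided differences over clusters of degenerating neurons also appear in \cite{BGMP}. In Theorem~\ref{stable}, the idea of approximating each scale by its own group of units, with a varying budget, follows \cite{KP} and especially \cite{HaR}.

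\section{Mathematical Background}

Functions are complex valued. We write $\|\cdot\|$ for the supremum norm on $\R$ and $\|\cdot\|_a$ for that on $[-a,a]$. The space $C_b^s$ consists of the functions on $\R$ with bounded continuous derivatives up to order $s$, and $C_b=C_b^0$. The modulus of smoothness is
\[
\omega_r(f,t)=\sup_{0<h\le t}\|\Delta_h^rf\|,
\]
where on $[-a,a]$ only differences with all their points in the interval are used.

Put $\widehat g(t)=\int g(x)e^{-itx}dx$ and $D=-i\,d/dx$. Let $\B_b$ be the set of $u\in C_b$ with spectrum in $[-b,b]$. Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$, and set $\zeta_j(t)=\chi(2^{-j}t)-\chi(2^{1-j}t)$. The standard facts (B1)--(B4) used below are listed in Appendix~\ref{spaces}.

Fix $0<\alpha\le1$. The fractional activation and its density of slope $\theta>0$ are
\begin{equation}
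\sigma(x)=\frac1{1+\exp(-\sgn(x)|x|^\alpha)},\qquad
W_\theta(x)=\frac{\sigma(\theta(x+1))-\sigma(\theta(x-1))}2.
\end{equation}
This is the activation of \cite{SS} with the sign that makes it an increasing sigmoid. The remaining parameters of \cite{SS} only rescale $x$ and are absorbed in $\theta$. With $F=\widehat{\sigma'}$ we have
\begin{equation}\label{Wprop}
W_\theta\ge0,\qquad\sum_{k\in\Z}W_\theta(x-k)=1,\qquad\widehat W_\theta(t)=\frac{\sin t}{t}F(t/\theta).
\end{equation}

Let $\K_m$ be the class of mixed kernels
\[
K=\sum_{\nu=1}^m\sum_{l\in\Z}c_{\nu l}W_{\theta_\nu}(\cdot-l),
\]
with arbitrary slopes $\theta_\nu>0$ and finitely many nonzero real coefficients. The associated operator is
\begin{equation}
S_n^Kf(x)=\sum_{k\in\Z}f(k/n)\,K(nx-k),\qquad f\in C_b.
\end{equation}
It uses $m$ neurons centred at each node $k/n$. The choice $K=W_\theta$ is the corrected operator of \cite{SS}.

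For $\alpha<1$, let $\beta_1<\beta_2<\cdots$ enumerate the set
\begin{equation}
\{\alpha,3\alpha,5\alpha,\dots\}\setminus\{1,3,5,\dots\}.
\end{equation}
This set is infinite because $2\alpha<2$, and $\beta_1=\alpha$. For $\alpha=1$ put $\beta_m=\infty$. Define
\begin{equation}
m(r,\alpha)=\min\{m\ge1:\ 1+\beta_m\ge r\}.
\end{equation}

We use four lemmas, proved in Appendices~\ref{activation} and~\ref{technical}. The first explains where the exponents $\beta_j$ come from.

\begin{lemma}[Transform of the Activation]\label{transform}
The function $F$ is smooth, even and positive, $F(0)=1$, and $F^{(2j)}(0)\ne0$ for all $j$. If $\alpha=1$, then $F(t)=\pi t/\sinh\pi t$. If $\alpha<1$, there are real numbers $A_j\neq0$ such that, for all $k\ge0$ and $N\ge1$,
\begin{equation}\label{expansion}
\Big|(t\partial_t)^k\Big(F(t)-\sum_{1\le j<N}A_jt^{-\beta_j}\Big)\Big|\le C_{k,N}\,t^{-\beta_N},\qquad t>0.
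\end{equation}
\end{lemma}

\begin{lemma}[Approximation with $m$ Slopes]\label{emulate}
Let $m\ge1$, $\beta=\beta_m$ and $\varepsilon>0$. There are slopes $\theta_\nu$ and real Schwartz functions $h_\nu$ such that the operator
\[
Uu=\sum_{\nu=1}^m\sum_{k\in\Z}(h_\nu*u)(k)\,W_{\theta_\nu}(\cdot-k)
\]
has the following properties. If $\alpha=1$, then $\|Uu-u\|\le\varepsilon\|u\|$ on $\B_1$. If $\alpha<1$, then
\begin{align}
\|Uu-u\|&\le\varepsilon\|u\|+Cb^{1+\beta-r}\|u^{(r)}\|,&&u\in\B_b,\label{em1}\\
\|Uu-u\|&\le\varepsilon\|u\|+C\delta^{1+\beta}\big(\|u\|+\delta^{-s}\|u^{(s)}\|\big),&&u\in\B_1,\label{em2}
\end{align}
for integers $1\le r\le1+\beta<s$, for $b\in\{1,\frac12,\frac14,\dots\}$ and for $0<\delta\le1$. The constants depend only on $\alpha$, $m$ and $r$ or $s$.
\end{lemma}

\begin{lemma}[Degenerating Slopes]\label{bases}
Let $\alpha<1$. For each $n$ in an infinite subset of $\mathbb N$, let $\theta_{1,n},\dots,\theta_{m,n}$ be distinct positive numbers. Along a subsequence, there are real functions $H_{1,n},\dots,H_{m,n}$ with the same span as the functions $F(\cdot/\theta_{\nu,n})$, such that:
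\begin{enumerate}
\item[(i)] for each $T>0$, $|H_{k,n}(t)|+|tH_{k,n}'(t)|\le C_T\,t^{-\beta_m}$ on $(0,T]$, uniformly in $n$;
\item[(ii)] $H_{k,n}$ converges pointwise on $(0,\infty)$ to a function $H_k$, and the $m$ sequences $(H_k(2\pi l))_{l\ge1}$ are linearly independent.
\end{enumerate}
\end{lemma}

A \emph{finite network} is an expression $c_0+\sum_{k=1}^Nc_k\sigma(w_k(x-x_k))$, with slopes $w_k>0$ and centres $x_k$. Its \emph{total weight} is $\sum_{k=0}^N|c_k|$.

\begin{lemma}[Approximation of One Band]\label{band}
Let $a>0$. There are constants $M_0,C_0,C_1,\dots$ with the following property. For $b\ge1$ and $M\ge M_0$ there is a linear map $R_{b,M}$ from $\B_b$ to finite networks with fixed slopes and centres. It uses at most $C_0bM^3$ neurons, of slope at most $bM^2$. The total weight of $R_{b,M}u$ is at most $C_0b\|u\|$, and
\[
\|R_{b,M}u-u\|_a\le C_sM^{-s}\|u\|\qquad\text{for every integer }s\ge1.
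\]
\end{lemma}

\section{Main Results}

\subsection{Jackson-Type Inequalities}

\begin{theorem}[Sharp Jackson Inequality for Mixed Fractional Operators]\label{main}
Let $0<\alpha\le1$, and let $r,m\ge1$ be integers.
\begin{enumerate}
\item[(a)] Suppose $m\ge m(r,\alpha)$. There is $C=C(\alpha,r)$ such that, for every $\varepsilon>0$, some kernel $K\in\K_m$ satisfies
\begin{equation}\label{twosided}
C^{-1}\omega_r(f,1/n)-\varepsilon\|f\|\le\|S_n^Kf-f\|\le C\omega_r(f,1/n)+\varepsilon\|f\|
\end{equation}
for all $n\ge1$ and $f\in C_b$. In particular, there is one sequence $K_n\in\K_m$ such that, for every nonconstant $f\in C_b$ and all $n\ge n_0(f)$,
\begin{equation}\label{pure}
(2C)^{-1}\omega_r(f,1/n)\le\|S_n^{K_n}f-f\|\le2C\,\omega_r(f,1/n).
\end{equation}
\item[(b)] Suppose $m<m(r,\alpha)$. For every sequence $K_n\in\K_m$ and every nonconstant $f\in C_b^r$,
\[
\|S_n^{K_n}f-f\|\big/\omega_r(f,1/n)\longrightarrow\infty.
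\]
For $f(x)=e^{ix}$ this remains true when the error is measured only on $[-a,a]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may take $m=m(r,\alpha)$. Replacing $f$ by $f(\cdot/n)$ reduces \eqref{twosided} to the case $n=1$. We first build a band-limited sampling operator whose error is equivalent to the modulus.

Let $\kappa=1$ for even $r$ and $\kappa=i$ for odd $r$, and put $Q(t)=\chi(2t)(1-\kappa t^r)$. For $b\in\{1,\frac12,\dots\}$, let $p_b$ be the real Schwartz function with $\widehat p_b=Q(\cdot/b)$, and set
\[
P_bf=\sum_kf(k)\,p_b(\cdot-k).
\]
Since $|p_b(x)|\le Cb(1+b|x|)^{-2}$, the maps $P_b:C_b\to\B_b$ are bounded uniformly in $b$. By (B3), $P_b=Q(D/b)$ on $\B_b$.

The function $1-Q(t)=1-\chi(2t)+\kappa t^r\chi(2t)$ equals $\kappa t^r$ near $0$ and has no other real zero. Thus $(1-Q(t))/t^r$ and its reciprocal are smooth. By (B1), with constants independent of $b$,
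\begin{equation}\label{equiv}
C^{-1}b^{-r}\|u^{(r)}\|\le\|u-P_bu\|\le Cb^{-r}\|u^{(r)}\|,\qquad u\in\B_b.
\end{equation}

Write $E=\|f-P_bf\|$. Take $g$ from (B4) with $t=1/b$, and let $u=\chi(2D/b)g\in\B_b$. By (B2),
\[
\|f-u\|+b^{-r}\|u^{(r)}\|\le C\omega_r(f,1/b).
\]
Together with \eqref{equiv}, this gives $E\le C\omega_r(f,1/b)$. Applying \eqref{equiv} to $P_bf$ instead gives
\begin{equation}\label{deriv}
b^{-r}\|(P_bf)^{(r)}\|\le C\|P_b(f-P_bf)\|\le CE.
\end{equation}
Hence $\omega_r(f,1/b)\le2^rE+b^{-r}\|(P_bf)^{(r)}\|\le CE$, and therefore
\begin{equation}\label{Emod}
C^{-1}\omega_r(f,1)\le E\le Cb^{-r}\omega_r(f,1).
\end{equation}

Now take $U$ from Lemma~\ref{emulate}, with a tolerance $\varepsilon'$. By absolute convergence,
\[
UP_bf=\sum_kf(k)\,(Up_b)(\cdot-k),
\]
and the coefficients $(h_\nu*p_b)(l)$ of $Up_b$ are real and summable. By \eqref{Wprop}, deleting some of them changes the operator, in norm, by at most the sum of their absolute values. So there is $K\in\K_m$ with $\|S_1^Kf-UP_bf\|\le\varepsilon'\|f\|$ for all $f$.

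For $\alpha<1$, the estimates \eqref{em1} and \eqref{deriv} give
\[
\|S_1^Kf-P_bf\|\le C'b^{1+\beta_m}E+C'\varepsilon'\|f\|,
\]
with $C'$ independent of $b$ and $\varepsilon'$. Fix $b$ so that $C'b^{1+\beta_m}\le\frac12$. For $\alpha=1$ the first term is absent, and we take $b=1$. With $\varepsilon'=\varepsilon/C'$ we obtain
\[
\tfrac12E-\varepsilon\|f\|\le\|S_1^Kf-f\|\le\tfrac32E+\varepsilon\|f\|,
\]
and \eqref{Emod} yields \eqref{twosided}.

If $\omega_r(f,1)=0$, then each sequence $k\mapsto f(x+kh)$ with $0<h\le1$ is a bounded polynomial, so $f$ is constant. Otherwise $\omega_r(f,1/n)\ge n^{-r}\omega_r(f,1)>0$. Taking for $K_n$ the kernel that corresponds to $\varepsilon=e^{-n}$ gives \eqref{pure}.

(b) Here $\alpha<1$ and $r>1+\beta_m$. Theorem~\ref{rate} below, whose proof is independent of this one, bounds the error from below by $cn^{-1-\beta_m}$. On the other hand, $\omega_r(f,1/n)\le n^{-r}\|f^{(r)}\|$. For $f(x)=e^{ix}$ the function $|S_n^Kf-f|$ has period $1/n$, so its norms on $\R$ and on $[-a,a]$ agree for large $n$.
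\end{proof}

\subsection{Convergence Rate}

Put $V_\theta(x)=\sigma(\theta x)-\sigma(\theta(x-1))$. Let $E_{n,m}(f)$ be the infimum of $\|f-g\|$ over all
\begin{equation}\label{admissible}
g(x)=\sum_{\nu=1}^m\sum_{k\in\Z}c_{\nu k}V_{\theta_\nu}(nx-k),\qquad\theta_\nu>0,\quad\sup_{\nu,k}|c_{\nu k}|<\infty.
\end{equation}
The slopes and coefficients may depend on $f$ and $n$ in any way. Since $2W_\theta=V_\theta+V_\theta(\cdot+1)$, every $S_n^Kf$ with $K\in\K_m$ has this form.

\begin{theorem}[Exact Convergence Rate]\label{rate}
Let $0<\alpha<1$ and $m\ge1$, and let $s>1+\beta_m$ be an integer. For every nonconstant $f\in C_b^s$ there are $c,C>0$ such that, for all large $n$,
\[
c\,n^{-1-\beta_m}\le E_{n,m}(f)\le C\,n^{-1-\beta_m}.
\]
\end{theorem}

\begin{proof}
Write $\beta=\beta_m$. For the upper bound, let $u=\chi(2D)[f(\cdot/n)]\in\B_1$. Then $\|u\|\le C$ and $\|u-f(\cdot/n)\|+\|u^{(s)}\|\le Cn^{-s}$. Apply \eqref{em2} with $\delta=1/n$ and $\varepsilon=n^{-s}$, and take $g(x)=(Uu)(nx)$.

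For the lower bound, suppose that $n^{1+\beta}\|f-g_n\|\to0$ along a subsequence, with $g_n$ as in \eqref{admissible}. After merging equal slopes and adding unused ones, we may assume that the slopes $\theta_{1,n},\dots,\theta_{m,n}$ of $g_n$ are distinct. We shall construct a functional of norm $O(n^{1+\beta})$ that annihilates $g_n$ and stays away from zero on $f$.

Since $f$ is bounded and nonconstant, $\widehat f$ is not supported in $\{0\}$. Conjugating $f$ and $g_n$ if necessary, we find a smooth function $\varphi$, supported in a compact interval $I\subset(0,\infty)$, with $\int f\widehat\varphi\ne0$.

Pass to the subsequence of Lemma~\ref{bases}. By (ii) there are integers $l_1,\dots,l_m\ge1$ such that the matrix $(H_k(2\pi l_j))_{k,j}$ is invertible. By (i) and (ii), the matrices $(H_{k,n}(2\pi l_j+\xi/n))_{k,j}$ converge to it uniformly for $\xi\in I$, and their $\xi$-derivatives are bounded. By (i), the functions $\xi\mapsto H_{k,n}(\xi/n)$ are $O(n^\beta)$ in $C^1(I)$. For large $n$, the system
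\[
H_{k,n}(\xi/n)=\sum_{j=1}^md_j(\xi)\,H_{k,n}(2\pi l_j+\xi/n),\qquad1\le k\le m,
\]
therefore has a smooth solution with $\|d_j\|_{C^1(I)}\le Cn^\beta$. By linearity, the same identity holds for each $F(\cdot/\theta_{\nu,n})$.

We have $\widehat V_\theta(t)=(1-e^{-it})F(t/\theta)/(it)$. So, with $\lambda_j(\xi)=(1+2\pi l_jn/\xi)\,d_j(\xi)$,
\begin{equation}\label{relation}
\widehat V_{\theta_{\nu,n}}(\xi/n)=\sum_{j=1}^m\lambda_j(\xi)\,\widehat V_{\theta_{\nu,n}}(2\pi l_j+\xi/n),\qquad\xi\in I,\quad1\le\nu\le m.
\end{equation}
Define the Schwartz functions
\[
\Phi_j(x)=e^{-2\pi inl_jx}\,\widehat{\varphi\lambda_j}(x),\qquad\Phi=\widehat\varphi-\sum_{j=1}^m\Phi_j.
\]
By (B1), their $L^1$ norms are $O(n^{1+\beta})$. For integrable $g$,
\[
\int g\Phi=\int\varphi(\xi)\Big(\widehat g(\xi)-\sum_j\lambda_j(\xi)\,\widehat g(\xi+2\pi nl_j)\Big)d\xi.
\]
By \eqref{relation}, this vanishes for each $g(x)=V_{\theta_{\nu,n}}(nx-k)$. As $V_\theta\ge0$ and $\sum_kV_\theta(\cdot-k)=1$, dominated convergence gives $\int g_n\Phi=0$.

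Finally, $\Phi_j$ is the Fourier transform of a function supported in $(2\pi n,\infty)$. It therefore annihilates $\chi(D/n)f\in\B_{2n}$, and (B2) gives $|\int f\Phi_j|\le Cn^{1+\beta-s}$. Consequently
\[
\Big|\int f\widehat\varphi\Big|\le\Big|\int(f-g_n)\Phi\Big|+\sum_j\Big|\int f\Phi_j\Big|
\le Cn^{1+\beta}\|f-g_n\|+Cn^{1+\beta-s}\longrightarrow0.
\]
This contradicts the choice of $\varphi$.
\end{proof}

The kernel must depend on $n$. The next statement disproves \eqref{source} for the corrected operator, and it shows that $\varepsilon=0$ is impossible in \eqref{twosided} when $r\ge2$.

\begin{proposition}[Fixed Kernels]\label{fixed}
Let $0<\alpha\le1$, $K\in\K_m$ and $f(x)=e^{ix}$. Then $\liminf_{n}n\|S_n^Kf-f\|_a>0$.
\end{proposition}

\begin{proof}
Write $\widehat K(t)=\frac{\sin t}t\sum_\nu\tau_\nu(t)F(t/\theta_\nu)$, with distinct slopes $\theta_\nu$ and trigonometric polynomials $\tau_\nu$. The function $e^{-ix}S_n^Kf(x)$ has period $1/n$ and Fourier coefficients $\widehat K(2\pi l+1/n)$. For large $n$ the error is thus at least $|\widehat K(1/n)-1|$, and at least $|\widehat K(2\pi l+1/n)|$ for each $l\ge1$.

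If all $\tau_\nu(0)$ vanish, the first quantity tends to $1$. Otherwise, note that
\[
n\widehat K(2\pi l+1/n)\longrightarrow\frac1{2\pi l}\sum_\nu\tau_\nu(0)F(2\pi l/\theta_\nu).
\]
This limit is nonzero for some $l$. For $\alpha=1$, the terms decay at different exponential rates in $l$. For $\alpha<1$, vanishing for all $l$ would give $\sum_\nu\tau_\nu(0)\theta_\nu^{\beta_j}=0$ for all $j$, by \eqref{expansion}. But a nontrivial real exponential sum has finitely many real zeros.
\end{proof}

\subsection{Uniform Convergence and Stability on an Interval}

If the number of different slopes is allowed to grow, the limit on the order disappears, and the output weights can be controlled as well.

\begin{theorem}[Stable Jackson Inequalities of All Orders]\label{stable}
Let $0<\alpha\le1$, $a>0$ and $0<\delta\le1$. For $n\ge n_0(\alpha,a,\delta)$ there is a linear operator
\[
T_nf(x)=c_0(f)+\sum_{k=1}^Nc_k(f)\,\sigma(w_k(x-x_k)),\qquad N\le\delta n,\quad0<w_k\le\delta n.
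\]
Its slopes and centres do not depend on $f$, and its coefficients depend only on the samples $f(j/n)$, $|j|\le na$. For all $f\in C([-a,a],\mathbb C)$ and all integers $r,s\ge1$,
\begin{align}
\|T_nf-f\|_a&\le C_r\,\omega_r(f,1/n)+C_{r,s}\,n^{-s}\|f\|_a,\label{all}\\
\sum_{k=0}^N|c_k(f)|&\le C\Big(\|f\|_a+\sum_{k=1}^n\omega_2(f,1/k)\Big).\label{weight}
\end{align}
The operator does not depend on $r$ or $s$, and the constants do not depend on $f$ or $n$.
\end{theorem}

\begin{proof}
We first extend the data. Assume $na\ge1$ and put $a_n=\lfloor na\rfloor/n\ge a/2$. By Seeley's lemma \cite{Seeley}, there are real numbers $\lambda_j$, $j\ge0$, with
\[
\sum_j|\lambda_j|2^{js}<\infty,\qquad\sum_j\lambda_j(-2^j)^s=1\qquad(s=0,1,2,\dots).
\]
Let $Xf=f$ on $[-a_n,a_n]$, and for $t>0$ let
\[
Xf(\pm(a_n+t))=\sum_j\lambda_j\,\chi(2^{j+2}t/a)\,f(\pm(a_n-2^jt)).
\]
Only terms with $2^jt<a/2$ occur. The one-sided derivatives match at $\pm a_n$, so $X:C^s[-a,a]\to C_b^s$ is bounded uniformly in $n$, for each $s\ge0$. Since $a-a_n<1/n$, Taylor's formula gives
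\begin{equation}\label{ext}
\|Xf-f\|_a\le C_sn^{-s}\|f\|_{C^s}.
\end{equation}
The values $Xf(k/n)$ involve only the permitted samples.

Let $\widehat p=\chi$, and define
\[
u(x)=\sum_kXf(k/n)\,p(nx-k),\qquad u_0=\chi(D)u,\qquad u_j=\zeta_j(D)u\quad(j\ge1).
\]
Then $u_j\in\B_{2^{j+1}}$. With the maps of Lemma~\ref{band}, set
\[
T_nf=\sum_{j=0}^JR_{2^{j+1},M_j}u_j,\qquad M_j=M_02^{(J-j)/4}.
\]
The number of neurons is at most $C\sum_{j\le J}2^j2^{3(J-j)/4}\le C'2^J$. The slopes are also at most $C'2^J$, and we may assume $C'\ge1$. Let $J$ be the largest integer with $C'2^J\le\delta n$. For large $n$ we have $J\ge0$ and $cn\le2^J\le n$.

Let $f\in C^s[-a,a]$, $s\ge0$. The map $Xf\mapsto u$ is uniformly bounded, and it reproduces $\B_n$ by (B3). Hence (B2) gives $\|u-Xf\|\le C_sn^{-s}\|f\|_{C^s}$, and then
\begin{equation}\label{pieces}
\Big\|Xf-\sum_{j=0}^Ju_j\Big\|\le C_sn^{-s}\|f\|_{C^s},\qquad\|u_j\|\le C_s2^{-js}\|f\|_{C^s}\quad(0\le j\le J).
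\end{equation}
Using \eqref{ext}, \eqref{pieces} and Lemma~\ref{band} with exponent $4(s+1)$, we get
\begin{equation}\label{smooth}
\|T_nf-f\|_a\le C_s\Big(n^{-s}+\sum_{j=0}^J2^{-(J-j)(s+1)}2^{-js}\Big)\|f\|_{C^s}\le C_s'n^{-s}\|f\|_{C^s}.
\end{equation}

Now let $f$ be merely continuous. Take $g$ from (B4) with $t=1/n$, and let $P$ be its Taylor polynomial of degree $r-1$ at $0$. Then $\|g-P\|_{C^r}\le C_r\|g^{(r)}\|_a$ and $\|P\|_a\le C_rn^r\|f\|_a$. Apply \eqref{smooth} to $f-g$, $g-P$ and $P$, with exponents $0$, $r$ and $r+s$ respectively. Since all norms on polynomials of degree less than $r$ are equivalent, this proves \eqref{all}.

Finally, take $g$ from (B4) with $r=2$ and $t=2^{-j}$. We have $\|g\|_{C^2}\le C(\|f\|_a+\|g''\|_a)$. Applying \eqref{pieces} to $f-g$ and to $g$ gives
\[
\|u_j\|\le C\big(\omega_2(f,2^{-j})+4^{-j}\|f\|_a\big).
\]
The total weight of $T_nf$ is at most $C\sum_{j\le J}2^j\|u_j\|$. Since $2^j\omega_2(f,2^{-j})\le2\sum_{2^{j-1}<k\le2^j}\omega_2(f,1/k)$, the bound \eqref{weight} follows.
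\end{proof}

\section{Results}

For the second-order inequality \eqref{source}, in the form \eqref{pure}, the necessary and sufficient number of slopes is
\[
m(2,\alpha)=\Big\lceil\frac{1+\alpha}{2\alpha}\Big\rceil.
\]
One slope suffices only for $\alpha=1$, and two suffice exactly when $\alpha\ge1/3$. With a fixed number of slopes, a fractional exponent thus lowers the attainable order compared with the logistic function. The optimal order is also discontinuous in $\alpha$. With two slopes and $\alpha<1$ it is $1+3\alpha$, except at $\alpha=1/3$, where it is $8/3$.

The remainder in \eqref{all} is absorbed by the modulus for large $n$, unless $f$ is a polynomial of degree less than $r$. For $r\ge2$ it cannot be deleted, because no finite network equals $x$ on an interval. Indeed, $\operatorname{Re}z^\alpha\ge(\operatorname{Re}z)^\alpha$ for $\operatorname{Re}z>0$. So every finite network extends to a bounded holomorphic function on a thin vertical strip away from its centres, and the function $z$ is unbounded there.

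The remainder does disappear if a polynomial term is added to the network. For $na\ge r$, let $Lf$ be the polynomial of degree less than $r$ that interpolates $f$ at the nodes $j\lfloor na/r\rfloor/n$, $0\le j<r$. These nodes are uniformly separated, so Whitney's inequality gives $\|f-Lf\|_a\le Cn^r\omega_r(f,1/n)$. Then \eqref{all} with $s=r$ yields
\[
\|Lf+T_n(f-Lf)-f\|_a\le C_r\,\omega_r(f,1/n),\qquad f\in C([-a,a],\mathbb C).
\]
For $r=2$ this is the bound \eqref{source}, for all continuous functions.

By \eqref{weight}, a function in $C^s[-a,a]$ with $s\ge2$ is approximated at the rate $n^{-s}$ with total weight $O(\|f\|_{C^2})$. On a H\"older ball of exponent $\gamma\in(0,1)$, the error is $O(n^{-\gamma})$ and the total weight is $O(n^{1-\gamma})$. No smaller order of weight gives this error. To see it, take $f(x)=\lambda^{-\gamma}\cos\lambda x$ with $\lambda=cn$ and $c$ small. A network within $\lambda^{-\gamma}/2$ of $f$ has variation at least $c'\lambda^{1-\gamma}$, and the variation of a network is at most its total weight.

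\section{Conclusions}

The attainable order of a fractional neural network operator is governed by the singular powers $\sgn(x)|x|^{\beta_j}$ in its activation. Each additional slope can cancel one of them, and no choice of slopes does better. This gives the exact order $1+\beta_m$ and decides the Jackson inequality of every order in $\K_m$. Distributing the neurons over many scales gives all orders at once, with controlled weights.

The results are univariate. Theorem~\ref{main} asserts neither positivity of the kernels nor a bound on their coefficients, and the lower bound of Theorem~\ref{rate} concerns neurons centred at the sampling nodes. We do not know whether that bound persists when each slope has its own shifted grid.

\section*{Symbols and Notation}

\begin{center}
\begin{tabular}{cl}
\hline
\textbf{Symbol}&\textbf{Description}\\
\hline
$\sigma$, $F$&Fractional activation and the transform of its derivative\\
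$W_\theta$, $V_\theta$&Densities of slope $\theta$\\
$\K_m$, $S_n^K$&Kernels with $m$ slopes and their operators\\
$\beta_j$&Odd multiples of $\alpha$ that are not odd integers\\
$m(r,\alpha)$&Least number of slopes for order $r$\\
$E_{n,m}(f)$&Best error with $m$ slopes on the grid $\Z/n$\\
$T_n$&Multiscale operator on $[-a,a]$\\
$\B_b$&Bounded functions with spectrum in $[-b,b]$\\
$\chi$, $\zeta_j$&Smooth cutoff and its dyadic differences\\
\hline
\end{tabular}
\end{center}

\appendix

\section{Additional Details on Fractional Activation Functions}\label{activation}

\subsection{Proof of Lemma~\ref{transform}}

\begin{proof}
The function $\sigma'$ is an even probability density with finite moments of all orders. So $F$ is real, even and smooth, $F(0)=1$, and $(-1)^jF^{(2j)}(0)>0$. The formula for $\alpha=1$ is the characteristic function of the logistic distribution. For $x\ne0$,
\[
\sigma'(x)=\frac{\alpha|x|^{\alpha-1}}{4\cosh^2(|x|^\alpha/2)}=\frac\alpha4|x|^{\alpha-1}\prod_{k\ge0}\Big(1+\frac{|x|^{2\alpha}}{\pi^2(2k+1)^2}\Big)^{-2}.
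\]
Each factor is a completely monotone function of $y=x^2$, because $y^\alpha$ is a Bernstein function. Hence so is the product. By Bernstein's theorem, and since $\sigma'$ vanishes at infinity, $\sigma'(x)=\int_{(0,\infty)}e^{-\lambda x^2}d\mu(\lambda)$ for a nonzero positive measure $\mu$. Thus $F>0$.

Let $\alpha<1$. The function $\rho(z)=\alpha z^{\alpha-1}/(4\cosh^2(z^\alpha/2))$ is holomorphic on the sector $|\arg z|\le\pi/4$, $z\neq0$, where it is $O(|z|^{\alpha-1}e^{-|z|^\alpha/2})$. Rotating the contour to the ray $\ell=e^{i\pi/4}(0,\infty)$ gives
\[
F(t)=2\operatorname{Re}\int_\ell\rho(z)e^{itz}dz,\qquad t>0.
\]
Write $\frac12\tanh(y/2)=\sum_{j\ge0}\kappa_jy^{2j+1}$ near $0$. Each $\kappa_j$ is a nonzero multiple of the Bernoulli number $B_{2j+2}$, so $\kappa_j\ne0$. With $\gamma_j=(2j+1)\alpha$, we have on the whole ray
\[
\rho(z)=\sum_{0\le j<J}\kappa_j\gamma_jz^{\gamma_j-1}+O(|z|^{\gamma_J-1}).
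\]
The $j$-th term contributes
\[
2\kappa_j\,\Gamma(\gamma_j+1)\cos(\pi\gamma_j/2)\,t^{-\gamma_j}
\]
to $F(t)$, and this vanishes exactly when $\gamma_j$ is an odd integer. On $\ell$ we have $|(t\partial_t)^ke^{itz}|\le C_ke^{-t|z|/2}$. So the contribution of the remainder is $O(t^{-\gamma_J})$, also after applying $(t\partial_t)^k$. Choosing $J$ with $\gamma_J=\beta_N$ gives \eqref{expansion}.
\end{proof}

\subsection{Mixed Density Functions}

For $\alpha<1$, define numbers $\mu_\nu=\mu_{\nu,m}$ by
\[
\sum_{\nu=0}^{m-1}\mu_\nu z^\nu=\prod_{j=1}^{m-1}\frac{1-2^{-\beta_j}z}{1-2^{-\beta_j}}.
\]
For $\alpha=1$ we use only $m=1$, with $\mu_0=1$. Put
\[
\psi_m(x)=\sum_\nu\mu_\nu\sigma(2^\nu x),\qquad\Psi_m(t)=\sum_\nu\mu_\nu F(2^{-\nu}t),\qquad W_{\theta,m}=\sum_\nu\mu_\nu W_{2^\nu\theta}.
\]
Then $\widehat W_{\theta,m}(t)=\frac{\sin t}t\Psi_m(t/\theta)$ and $\Psi_m(0)=1$. Since $\sum_j2^{-\beta_j}<\infty$,
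\begin{equation}\label{romberg}
\sup_m\sum_\nu|\mu_{\nu,m}|<\infty.
\end{equation}
The defining polynomial vanishes at $2^{\beta_j}$ exactly when $j<m$. So, for $\alpha<1$, \eqref{expansion} gives a constant $B\ne0$ such that, for $k=0,1$ and $t\ne0$,
\begin{equation}\label{Psi}
|(t\partial_t)^k\Psi_m(t)|\le C|t|^{-\beta_m},\qquad
\big|(t\partial_t)^k\big(\Psi_m(t)-B|t|^{-\beta_m}\big)\big|\le C|t|^{-\beta_{m+1}}.
\end{equation}
Here $B$ and $C$ depend on $\alpha$ and $m$.

\begin{lemma}[Aliasing]\label{alias}
For $v\in\B_1$ and $0<\theta\le1$,
\[
\Big\|\sum_kv(k)W_{\theta,m}(\cdot-k)-W_{\theta,m}*v\Big\|\le
\begin{cases}C(m)\,\theta^{\beta_m}\|v'\|,&\alpha<1,\\ Ce^{-12/\theta}\|v'\|,&\alpha=1.\end{cases}
\]
\end{lemma}

\begin{proof}
By (B3), the difference equals $\sum_{l\ne0}e^{2\pi ilx}G_l(D)Dv$, where
\[
G_l(t)=\chi(t)\,\frac{\sin t}t\,\frac{\Psi_m((t+2\pi l)/\theta)}{t+2\pi l}.
\]
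On the support of $\chi$ we have $|t+2\pi l|\ge4|l|$. For $\alpha<1$, (B1) and \eqref{Psi} give $\|G_l\|_*\le C\theta^{\beta_m}|l|^{-1-\beta_m}$. For $\alpha=1$, the bound $|F(y)|+|yF'(y)|\le Ce^{-3|y|}$ gives $\|G_l\|_*\le Ce^{-12|l|/\theta}$. Summing over $l$ justifies the use of (B3) and proves the claim.
\end{proof}

\section{Function Spaces and Norms}\label{spaces}

\begin{enumerate}
\item[(B1)] For $G=\widehat g$ with $g\in L^1$, put $G(D)f=g*f$ and $\|G\|_*=\|g\|_{L^1}$. This norm is dilation invariant, and $\|G(D)f\|\le\|G\|_*\|f\|$. If $G\in C^1$ is supported in $[-b,b]$, the Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|G\|_*\le C(\|G\|+b\|G'\|).
\]
For $u\in\B_b$ and smooth $G$, the function $G(D)u$ depends only on the values of $G$ on $[-b,b]$. A cutoff thus defines it for any $G$ that is smooth near this interval. We also use Bernstein's inequality $\|u'\|\le b\|u\|$.

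\item[(B2)] For $g\in C_b^k$, $k\ge0$, we have $\|g-\chi(D/b)g\|\le C_kb^{-k}\|g^{(k)}\|$, and hence $\|\zeta_j(D)g\|\le C_k2^{-jk}\|g^{(k)}\|$. This follows from Taylor's formula, since the kernel of $\chi(D)$ has integral one and vanishing higher moments.

\item[(B3)] If $K$ is continuous and rapidly decreasing and $v\in C_b$, Poisson's formula reads
\[
\sum_kv(k)K(x-k)=\sum_le^{2\pi ilx}\big(\widehat K(D+2\pi l)v\big)(x),
\]
provided the right side converges absolutely. Its terms are the Fourier coefficients of the continuous periodic function $y\mapsto\sum_kv(y+k)K(x-y-k)$. If $v\in\B_1$ and $\widehat K$ is supported in $[-2,2]$, only the term $l=0$ remains.

\item[(B4)] Let $f$ be bounded and continuous on $\R$ with $t>0$, or on $[-a,a]$ with $0<t\le1$. There is $g$, with bounded continuous derivatives up to order $r$, such that
\[
\|f-g\|+t^r\|g^{(r)}\|\le C\omega_r(f,t)
\]
in the corresponding norm \cite[Chapter 6]{DL}. On $\R$ one takes a combination of Steklov means. Also $\omega_r(f,kt)\le k^r\omega_r(f,t)$ for $k\in\mathbb N$. Whitney's inequality, from the same chapter, bounds the distance on $[-a,a]$ from $f$ to the polynomials of degree less than $r$ by $C_r\omega_r(f,2a)$.
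\end{enumerate}

\section{Technical Proofs}\label{technical}

\subsection{Proof of Lemma~\ref{emulate}}

\begin{proof}
Put $Z(t)=\chi(t)\,t/\sin t$, and let $0<\theta\le1$.

If $\alpha=1$, let $v=G(D)u$ with $G(t)=Z(t)/F(t/\theta)$, and set $Uu=\sum_kv(k)W_\theta(\cdot-k)$. Then $W_\theta*v=u$, and $\|G\|_*\le C\theta^{-1}e^{8/\theta}$ by (B1). Lemma~\ref{alias} gives $\|Uu-u\|\le C\theta^{-1}e^{-4/\theta}\|u\|$, and we take $\theta$ small.

Let $\alpha<1$. We treat the low frequencies with $F$, which has no zeros, and the others with $\Psi_m$. By \eqref{Psi}, there is $R\ge1$ with $|t|^\beta|\Psi_m(t)|\ge|B|/2$ for $|t|\ge R$. Put
\[
G_1(t)=\frac{\chi(t/R)}{F(t)},\qquad G_2(t)=\frac{1-\chi(t/R)}{\Psi_m(t)},\qquad v_j=Z(D)G_j(D/\theta)u,
\]
where $G_2=0$ on $[-R,R]$, and define
\[
Uu=\sum_kv_1(k)W_\theta(\cdot-k)+\sum_kv_2(k)W_{\theta,m}(\cdot-k).
\]
This has the required form, with the slopes $\theta,2\theta,\dots,2^{m-1}\theta$. For $u\in\B_1$ we have $W_\theta*v_1+W_{\theta,m}*v_2=u$. Moreover, $\|v_1'\|\le C\|tG_1(t/\theta)\|_*\|u\|\le C\theta\|u\|$. Lemma~\ref{alias}, used with $1$ and with $m$, gives
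\begin{equation}\label{split}
\|Uu-u\|\le C\theta^{1+\alpha}\|u\|+C\|\theta^\beta G_2(D/\theta)u'\|.
\end{equation}
Choose $\theta$ so that the first term is at most $\varepsilon\|u\|$. It remains to bound the second term uniformly in $\theta$.

The function $N(t)=|t|^{-\beta}G_2(t)$ is smooth and vanishes near $0$. By \eqref{Psi},
\[
|N(t)-1/B|+|tN'(t)|\le C(1+|t|)^{-(\beta_{m+1}-\beta_m)}.
\]
Decomposing with $\chi+\sum_{j\ge1}\zeta_j=1$ and using (B1), we get $\|N-1/B\|_*<\infty$. So $N(D/\theta)$ is bounded on $C_b$, uniformly in $\theta$. Also
\[
\theta^\beta G_2(t/\theta)=|t|^\beta N(t/\theta).
\]

If $r=1+\beta$, then $\beta$ is an integer, and it is even by the definition of $\beta_m$. Thus $|t|^\beta=t^\beta$, and the second term of \eqref{split} is at most $C\|u^{(r)}\|$. This proves \eqref{em1} in that case.

In general, $N(t/\theta)$ vanishes near $0$, so a finite dyadic decomposition gives, for $u\in\B_b$,
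\[
\|\theta^\beta G_2(D/\theta)u'\|\le C\sum_{j\in\Z,\ 2^j\le b}\big\||D|^\beta\zeta_j(D)u'\big\|.
\]
By (B1), the $j$-th term is at most $C_k2^{j(1+\beta-k)}\|u^{(k)}\|$ for each integer $k\ge0$. Taking $k=r<1+\beta$ proves \eqref{em1}. Taking $b=1$, with $k=0$ for $2^j\le\delta$ and $k=s$ for $2^j>\delta$, proves \eqref{em2}.
\end{proof}

\subsection{Proof of Lemma~\ref{bases}}

\begin{proof}
We begin with the mean value formula for generalized divided differences. Let $\lambda_1,\dots,\lambda_p$ be distinct real exponents and $\tau_1,\dots,\tau_p$ distinct real points. Real exponentials form a Chebyshev system. So for $k\le p$ there is a unique functional $\Lambda_k\phi=\sum_{j\le k}\ell_{kj}\phi(\tau_j)$ with $\Lambda_k(e^{\lambda_j\tau})=\delta_{jk}$ for $j\le k$, and $\ell_{kk}\ne0$. For real smooth $\phi$ there is $\eta$ in the convex hull of $\tau_1,\dots,\tau_k$ such that
\begin{equation}\label{mean}
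\Lambda_k\phi=e^{-\lambda_k\eta}\Big(\prod_{j<k}\frac{\partial_\tau-\lambda_j}{\lambda_k-\lambda_j}\Big)\phi(\eta).
\end{equation}
Indeed, interpolate $\phi$ at these $k$ points by a combination of $e^{\lambda_1\tau},\dots,e^{\lambda_k\tau}$. The last coefficient is $\Lambda_k\phi$. Then apply Rolle's theorem $k-1$ times to the difference, using $\partial_\tau-\lambda=e^{\lambda\tau}\partial_\tau e^{-\lambda\tau}$.

Pass to a subsequence along which each $\log\theta_{\nu,n}$ converges in $[-\infty,\infty]$, and group the indices by their limits. Consider one group, with logarithms $\tau_1,\dots,\tau_p$, and put $\phi_t(\tau)=F(te^{-\tau})$. We replace the functions $t\mapsto\phi_t(\tau_j)$ by invertible triangular combinations, which preserves the span. Note that each $(y\partial_y)^hF$ is bounded on $(0,\infty)$, by Lemma~\ref{transform}.

\emph{Infinite limits.} If the limit is $-\infty$, take $\lambda_j=\beta_j$ and $c_j=A_j$. If it is $+\infty$, take $\lambda_j=2-2j$ and $c_j=F^{(2j-2)}(0)/(2j-2)!$. In both cases $c_j\ne0$, and
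\[
\Big|(y\partial_y)^h\Big(F(y)-\sum_{1\le j<N}c_jy^{-\lambda_j}\Big)\Big|\le C_{h,N}\,y^{-\lambda_N},\qquad y>0.
\]
In the first case this is \eqref{expansion}. In the second it follows from Taylor's formula for $y\le1$ and from boundedness for $y\ge1$.

For this group we use the functions $H(t)=\Lambda_k\phi_t$, $1\le k\le p$. Apply \eqref{mean} to $\phi_t$ and to $t\partial_t\phi_t$, using the expansion with $N=k$. The explicit terms are annihilated and the factors $e^{\pm\lambda_k\eta}$ cancel, so
\[
|H(t)|+|tH'(t)|\le Ct^{-\lambda_k},\qquad t>0.
\]
Since $\lambda_k\le\beta_m$, this gives (i). Applying \eqref{mean} to the remainder with $N=k+1$ gives
\[
|H(t)-c_kt^{-\lambda_k}|\le Ct^{-\lambda_{k+1}}e^{(\lambda_{k+1}-\lambda_k)\eta}.
\]
In both cases $(\lambda_{k+1}-\lambda_k)\eta\to-\infty$, so $H(t)\to c_kt^{-\lambda_k}$.

\emph{Finite limits.} If the limit is $\tau^*\in\R$, we use the ordinary divided differences $H(t)=\phi_t[\tau_1,\dots,\tau_k]$, $1\le k\le p$. By their mean value formula, $H$ and $tH'$ are uniformly bounded, and $H(t)\to\phi_t^{(k-1)}(\tau^*)/(k-1)!$.

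\emph{Independence.} Let $p_0\ge0$ be the size of the group with limit $-\infty$. A real linear relation among the limit sequences has the form
\[
\sum_{j=1}^{p_0}z_jt^{-\beta_j}+P(t^2)+\sum_{\tau^*}\big(P_{\tau^*}(\partial_\tau)\phi_t\big)(\tau^*)=0,\qquad t=2\pi,4\pi,\dots,
\]
where $P$ and $P_{\tau^*}$ are real polynomials and $\tau^*$ runs over the distinct finite limits. Every term except $P(t^2)$ tends to zero as $t\to\infty$, so $P=0$.

By \eqref{expansion}, the remaining expression has an asymptotic expansion in the powers $t^{-\beta_j}$. It vanishes along a sequence tending to infinity, so all its coefficients vanish. For $j>p_0$ this says
\[
A_j\sum_{\tau^*}P_{\tau^*}(\beta_j)\,e^{\tau^*\beta_j}=0.
\]
By Rolle's theorem, a nontrivial real exponential polynomial has finitely many real zeros. Hence every $P_{\tau^*}$ is zero, and then every $z_j$ is zero. This proves (ii).
\end{proof}

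\subsection{Proof of Lemma~\ref{band}}

\begin{proof}
Put $L=bM^2$ and $\theta=1/M$, and let $m$ be chosen later. In this proof, $C$ does not depend on $m$, $b$ or $M$.

The function $G=\widehat W_{\theta,m}$ satisfies $G(0)=1$ and, by \eqref{romberg}, $|G'|\le CM$. So for a suitable $M_0\ge2$ and all $M\ge M_0$, we have $G\ge\frac12$ on $|t|\le2M^{-2}$. By (B1), $\|\chi(M^2t)/G(t)\|_*\le C$. Since $u(\cdot/L)\in\B_{M^{-2}}$, the function $v=G(D)^{-1}[u(\cdot/L)]$ satisfies $\|v'\|\le CM^{-2}\|u\|$. By Lemma~\ref{alias}, the function $g(x)=\sum_kv(k)W_{\theta,m}(Lx-k)$ satisfies
\begin{equation}\label{gerr}
\|g-u\|\le C\,C(m)M^{-\beta_m}\|u\|\quad(\alpha<1),\qquad\|g-u\|\le Ce^{-12M}\|u\|\quad(\alpha=1).
\end{equation}

Set
\[
Y_k(x)=\psi_m(\theta(Lx-k))-\psi_m(-\theta k),\qquad d_k=\tfrac12\big(v(k+1)-v(k-1)\big).
\]
For fixed $x$ the sequence $Y_k(x)$ is absolutely summable, and $|d_k|\le CM^{-2}\|u\|$. Summation by parts gives $g(x)-g(0)=\sum_kd_kY_k(x)$. Define
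\[
R_{b,M}u(x)=u(0)+\sum_{|k|\le(a+1)L}d_kY_k(x).
\]
This network has at most $CmbM^2$ neurons, of slope at most $2^{m-1}bM$. By \eqref{romberg}, its total weight is at most $Cb\|u\|$.

For $|x|\le a$ and $|k|>(a+1)L$, both arguments in $Y_k(x)$ have the same sign, and their absolute values are at least $\theta(|k|-aL)>M$. Hence $|Y_k(x)|\le C\exp(-(\theta(|k|-aL))^\alpha)$, and the sum over these $k$ is at most $CMe^{-M^\alpha/2}$. Therefore
\[
\|R_{b,M}u-u\|_a\le2\|g-u\|+Ce^{-M^\alpha/2}\|u\|.
\]

If $\alpha=1$, take $m=1$. If $\alpha<1$, take the largest $m$ with $2^{m-1}\le M$ and $C(m)\le M$, or $m=1$ if there is none. Then $m\le2^{m-1}\le M$, which gives the bounds on the neurons and the slopes. For $\alpha<1$ we also have $m\to\infty$, and hence $\beta_m\to\infty$, as $M\to\infty$. In both cases \eqref{gerr} shows that the error is $O(M^{-s})\|u\|$ for every $s$.
\end{proof}

\begin{thebibliography}{99}

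\bibitem{Anastassiou} G. A. Anastassiou, Univariate hyperbolic tangent neural network approximation, \emph{Math. Comput. Modelling} 53 (2011), 1111--1132.

\bibitem{BD} R. Bi and W. Deng, Fully deterministic shallow neural networks with localized activations: construction and optimal Sobolev approximation, arXiv:2610.09338 (2026).

\bibitem{BGMP} I. Bioli, I. C. Gonnella, C. Marcati and F. Pichi, Irreducible shallow tanh neural networks are a manifold, arXiv:2611.30553 (2026).

\bibitem{dBR} C. de Boor and A. Ron, Fourier analysis of the approximation power of principal shift-invariant spaces, \emph{Constr. Approx.} 8 (1992), 427--462.

\bibitem{ChenCao} Z. Chen and F. Cao, The approximation operators with sigmoidal functions, \emph{Comput. Math. Appl.} 58 (2009), 758--765.

\bibitem{CS} D. Costarelli and R. Spigler, Approximation results for neural network operators activated by sigmoidal functions, \emph{Neural Networks} 44 (2013), 101--106.

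\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{DI} Z. Ditzian and K. G. Ivanov, Strong converse inequalities, \emph{J. Anal. Math.} 61 (1993), 61--111.

\bibitem{FW} Z. Fu and Y. Wang, Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks, arXiv:2608.19797 (2026).

\bibitem{Goebbels} S. Goebbels, On sharpness of error bounds for univariate approximation by single hidden layer feedforward neural networks, \emph{Results Math.} 75 (2020), article 109.

\bibitem{HaR} T. Hangelbroek and A. Ron, Nonlinear approximation using Gaussian kernels, \emph{J. Funct. Anal.} 259 (2010), 203--219.

\bibitem{HR} O. Holtz and A. Ron, Approximation orders of shift-invariant subspaces of $W_2^s(\R^d)$, \emph{J. Approx. Theory} 132 (2005), 97--148.

\bibitem{KP} G. Kyriazis and P. Petrushev, New bases for Triebel--Lizorkin and Besov spaces, \emph{Trans. Amer. Math. Soc.} 354 (2002), 749--776.

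\bibitem{LMX} J. Li, T. Mao and J. Xu, Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations, arXiv:2608.18520 (2026).

\bibitem{MS} V. Maz'ya and G. Schmidt, \emph{Approximate Approximations}, American Mathematical Society, 2007.

\bibitem{Mhaskar} H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, \emph{Neural Comput.} 8 (1996), 164--177.

\bibitem{QY} Y. Qian and D. Yu, Rates of approximation by neural network interpolation operators, \emph{Appl. Math. Comput.} 418 (2022), 126781.

\bibitem{SS} R. D. C. dos Santos and J. H. de Oliveira Sales, Extension of symmetrized neural network operators with fractional and mixed activation functions, arXiv:2501.10496 (2025).

\bibitem{Seeley} R. T. Seeley, Extension of $C^\infty$ functions defined in a half space, \emph{Proc. Amer. Math. Soc.} 15 (1964), 625--626.

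\bibitem{UB} M. Unser and T. Blu, Fractional splines and wavelets, \emph{SIAM Rev.} 42 (2000), 43--67.

\end{thebibliography}

\end{document}
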